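# Sharp Nuisance Rates for Cross-Fitted Selective Inference on Moderated Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a micro-randomized trial, effect moderators can be selected by a Gaussian-randomized lasso and then tested with a pivot that conditions on the selection. Because the treatment probabilities are known, one might expect that any consistent outcome model can be cross-fitted and treated as fixed. We show that this is false and determine the accuracy needed. With $p$ candidate moderators, $p^3\log^2n=o(n)$, and outcome-model error $\epsilon$, conditional validity holds for all learners if and only if $p\epsilon^2\to0$. The condition weakens to $p\epsilon^4\to0$ for a single balanced treatment. Adding Gaussian noise that restores a prespecified score covariance weakens it to $p\epsilon^{2\ell}\to0$, where $\ell$ is the length of the shortest cycle of folds that train one another. Both weaker conditions are also sharp. For fixed $p$ and selection probabilities down to $e^{-r^2}$, with $r=o(n^{1/6})$, the sharp condition for the unmodified procedure is $r^2\epsilon\to0$.

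## 1 Introduction

Mobile-health trials randomize each participant many times and record many features that might moderate the treatment effect. Bakshi, Dempsey and Panigrahi (2024), hereafter BDP, select a set $\widehat E$ of moderators with a randomized lasso. They then build intervals that aim at

$$
\mathbb P\big[\beta^{E\cdot j}\in\widehat C^{E\cdot j}\mid \widehat E=E\big]\approx1-\alpha,\qquad j\in E. \tag{1}
$$

Their theory has fixed $p$ and allows selection probabilities as small as $e^{-cr_n^2}$, with $r_n=o(n^{1/6})$. They fit the outcome model on held-out participants, about a third of the sample in their experiments. They also state, without analysis, that cross-fitted models can be plugged in as though fixed. This raises a question: *how accurate must a cross-fitted outcome model be for (1) to hold?*

Without selection, consistency suffices in a randomized trial. Selection changes the answer for the following reason. An outcome model cannot move the mean of the score, but an error of size $\epsilon$ can move its variance by $\epsilon$. The lasso's $p$ decisions measure that variance to precision $p^{-1/2}$. The selected set can therefore reveal information about the training fold, and under cross-fitting that fold also contributes to the estimate.

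We show that this effect determines the worst-case rate. When $p\epsilon^2\to\infty$, a null moderator chosen by looking only at $\widehat E$ can be declared significant with probability tending to one. We also give a remedy, *padding*, and find its sharp rate for every cross-fitting scheme.

The pivot comes from Panigrahi, Fry and Taylor (2024), building on Tian and Taylor (2018). The rare-event regime comes from Panigrahi (2023). The closest analysis of cross-fitting is Zhao, Small and Ertefaie (2022), who give sufficient conditions for the polyhedral pivot with a single treatment. Perry, Panigrahi and Witten (2026) treat randomized M-estimators with fixed $p$ and local parameters. Fava (2026) and He and Yan (2026) study dependence between folds in nonregular problems. Our failures occur in regular problems, where each cross-fitted score coordinate has its usual normal limit.

| | Cross-fitting analysed | Vanishing selection probabilities | Necessary and sufficient nuisance rate |
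|---|:-:|:-:|:-:|
| Zhao et al. (2022) | ✓ | × | × |
| BDP | × | ✓ | × |
| Perry et al. (2026) | × | × | × |
| This paper | ✓ | ✓ | ✓ |

*Table 1: Relation to earlier work.*

## 2 Preliminaries

**Notations and framework.** We observe $n$ i.i.d. participants at times $t\in[T]$. A participant has history $\mathcal H_t$, moderators $M_t$ determined by $\mathcal H_t$, features $f_t=f_t(M_t)\in\mathbb R^p$, binary treatment $A_t$ and outcome $Y_t$. The treatment probabilities $\pi_t(\cdot\mid\mathcal H_t)$ are known and positive. Given reference probabilities $\tilde\pi_t(\cdot\mid M_t)$, put

$$
W_t=\frac{\tilde\pi_t(A_t\mid M_t)}{\pi_t(A_t\mid\mathcal H_t)},\qquad \tilde A_t=A_t-\tilde\pi_t(1\mid M_t).
$$

The distribution and $p$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, and $\phi_\Omega$ for the $\mathcal N(0,\Omega)$ density. Symbols $N,N',\dots$ denote independent standard normal variables or vectors.

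### 2.1 Excursion effect scores

For an outcome model $m=(m_t)$, weighted and centered least squares (Boruvka et al., 2018) uses

$$
\psi(m)=\sum_tW_t\tilde A_tf_t\{Y_t-m_t(\mathcal H_t)\},\qquad Q=\sum_tW_t\tilde A_t^2f_tf_t^\top .
$$

Since $\mathbb E[W_t\tilde A_t\mid\mathcal H_t]=0$, the vector $\nu=\sqrt n\,\mathbb E\psi(m)$ does not depend on $m$. The true outcome model is $\mu_t=\sum_a\tilde\pi_t(a\mid M_t)\,\mathbb E[Y_t\mid\mathcal H_t,A_t=a]$. Set

$$
H=\mathbb EQ,\qquad \widehat H=n^{-1}\sum_iQ_i,\qquad K(m)=\operatorname{Cov}\psi(m),\qquad K=K(\mu).
$$

We measure the error of $m$ by the feature-weighted $L^2$ distance

$$
d(m)^2=\big\|\operatorname{Cov}\{\psi(m)-\psi(\mu)\}\big\|=\Big\|\sum_t\mathbb E\big[W_t^2\tilde A_t^2(m_t-\mu_t)^2f_tf_t^\top\big]\Big\|.
$$

If the weights and $\|H\|$ are bounded, then $d(m)\le C\|m-\mu\|_\infty$. By Cauchy–Schwarz,

$$
\|K(m)-K\|\le2\|K\|^{1/2}d(m)+d(m)^2. \tag{2}
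$$

Call the trial *variance-orthogonal* if $\psi(m)-\psi(\mu)$ is uncorrelated with $\psi(\mu)$ for every $m$. The first term in (2) can then be dropped. This holds when $T=1$ and $\pi_1=\tilde\pi_1=1/2$. It can fail in a balanced trial with $T=2$ if the first treatment changes the effect of the second, as it does under habituation.

## 3 Two-step method with cross-fitting

### 3.1 Nuisance parameters

Split the participants into a fixed number $F$ of equal folds $I_1,\dots,I_F$. The *training graph* is a fixed directed graph on $[F]$ without loops. The model $\hat m_k$ used on fold $k$ may be any measurable function of the folds $l$ with $l\to k$, called the parents of $k$.

We assume the graph has a directed cycle, as it must if every fold has a parent. Let $\ell\ge2$ be the length of its shortest directed cycle. Ordinary cross-fitting (Chernozhukov et al., 2018) has $\ell=2$. Define

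$$
Z=n^{-1/2}\sum_k\sum_{i\in I_k}\psi_i(\hat m_k),\qquad \bar K=F^{-1}\sum_kK(\hat m_k).
$$

Let $\Omega$ be the randomization covariance and $C_0\geq 1$ a constant.

**Assumption 1.** The eigenvalues of $H,K,\Omega$ lie in $[1/C_0,C_0]$. Almost surely $\|Q\|\le C_0p$ and $\|\psi(m)\|\le C_0\sqrt p$, for $m=\mu$ and for every possible value of the $\hat m_k$.

**Assumption 2.** $\epsilon_n\to0$ and $\mathbb P[\max_kd(\hat m_k)>\epsilon_n]\to0$.

**Assumption 3.** $c_n:=p^2(p+\|\nu\|^2)\log^2n/n\to0$.

### 3.2 Selection, target and pivot

Draw an independent $\omega\sim\mathcal N(0,\Omega)$. On the scale $u=\sqrt n\beta$, the randomized lasso is

$$
\hat u=\arg\min_u\ \tfrac12u^\top\widehat Hu-(Z+\omega)^\top u+\lambda\|u\|_1 .
$$

Its support is $\widehat E$, and its subgradient $\widehat S$ satisfies $\widehat H\hat u+\lambda\widehat S=Z+\omega$. Everything may be defined arbitrarily on the negligible event that $\widehat H$ is singular.

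For $j\in E$, let $a$ be $H_{E,E}^{-1}\mathbf e_j$ extended by zeros, and let $\sigma^2=a^\top Ka$. The target is $\beta^{E\cdot j}=a^\top\nu/\sqrt n$. Let $L$ be the projection of $Ka$ onto the span of the columns $H_E$, in the $\Omega^{-1}$ inner product, scaled so that $L^\top\Omega^{-1}L=1$. If the projection vanishes, fix any such unit vector in the span.

Each $y\in\mathbb R^p$ has a unique representation $y=Hu(y)+\lambda S(y)$ with $S(y)\in\partial\|u(y)\|_1$. Take $E=\operatorname{supp}u(y)$ and $j\in E$. Let $I(y)$ be the interval of $s$ for which $y+sL$ has the same support and subgradient as $y$. Define $\mathcal P_j(z,y)$ as the probability of $\{x\le0\}$ under the density on $\mathbb R\times I(y)$ proportional to

$$
(x,s)\mapsto\phi\big(x+a^\top(z-\nu)/\sigma\big)\,\phi_\Omega\big(y+sL-z-xKa/\sigma\big). \tag{3}
$$

This depends on $\nu$ only through the target.

Let $\bar u$ be the refit $\widehat H_{\widehat E,\widehat E}^{-1}Z_{\widehat E}$, extended by zeros. The pivot of BDP is $\mathcal P_j(Z^\circ,\Upsilon^\circ)$, where

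$$
Z^\circ=Z+(H-\widehat H)\bar u,\qquad \Upsilon^\circ=H\hat u+\lambda\widehat S .
$$

Indeed, in their notation $P_1=-Ka/\sigma^2$ and $P_1\sqrt n\,\hat b+P_2\sqrt n\,\hat g=-Z^\circ$. Conditioning on their $(\widehat S,\widehat V)$ is conditioning on the segment

$$
\mathcal S_j=\{\Upsilon^\circ+sL:s\in I(\Upsilon^\circ)\}.
$$

As in their theorem, the pivot uses the population matrices $H$ and $K$. The interval covers its target on the event $\mathcal C_j$ that the pivot lies in $[\alpha/2,1-\alpha/2]$. We call this the *plain* procedure.

### 3.3 Padding

Prespecify a matrix $K_0$ with $K+\gamma I\preceq K_0\preceq C_0I$, for a fixed $\gamma\in(0,1]$. Given the data, draw

$$
\xi\sim\mathcal N\big(0,(K_0-\widehat K)_+\big),\qquad \widehat K=n^{-1}\sum_k\sum_{i\in I_k}\psi_i(\hat m_k)\psi_i(\hat m_k)^\top,
$$

where $(\cdot)_+$ is the positive part. The *padded* procedure replaces $(Z,K)$ by $(Z+\xi,K_0)$ throughout Section 3.2. The target is unchanged. Completing a random variance to a constant is a classical device in martingale limit theory (Bolthausen, 1982). Here it is part of the method.

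## 4 Selective inference after cross-fitting

When $p$ grows, every model may have a vanishing selection probability. We therefore average the absolute error in conditional coverage:

$$
\Delta_n=\sup_J\ \mathbb E\Big[\mathbf 1\{\widehat E\ne\emptyset\}\,\big|\mathbb P[\mathcal C_J\mid\mathcal S_J]-(1-\alpha)\big|\Big].
$$

The supremum is over rules $J=J(\widehat E)\in\widehat E$. By Jensen's inequality,

$$
\Delta_n\ \ge\ \Delta_n^{\rm mod}:=\sum_{E\ne\emptyset}\mathbb P[\widehat E=E]\max_{j\in E}\big|\mathbb P[\mathcal C_j\mid\widehat E=E]-(1-\alpha)\big|.
$$

The false coverage rate is at most $\alpha+\Delta_n^{\rm mod}$. We prove validity for $\Delta_n$ and failure for $\Delta_n^{\rm mod}$, so the failures concern (1) itself. All proofs are in the Supplement.

### 4.1 Main steps toward conditional validity

#### Step 1: Distribution of the padded score

The nuisance error can move $Z$ by $\epsilon\sqrt p$, which may diverge. After padding, its effect on the *distribution* of the score is much smaller.

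**Proposition 4.1.** *Let Assumption 1 hold, let $K_0\succeq K+\gamma I$ with $\gamma\in(0,1]$, and suppose $\max_kd(\hat m_k)\le\epsilon$ surely. There are $c,C>0$, depending only on $C_0$ and $F$, with the following property. If $0<\epsilon\le c\gamma$, then $K_0-\bar K\succeq\gamma I/2$. If also $\bar\xi\sim\mathcal N(0,K_0-\bar K)$ given the data, then*

$$
\mathrm{KL}\big(Z+\bar\xi\ \big\|\ \mathcal N(\nu,K_0)\big)\le C\Big\{p\Big(\frac\epsilon\gamma\Big)^{2\ell}+\frac{p^2\log^2n}{n\epsilon^2}\Big\}.
$$

The proof compares adding Gaussian noise with erasing each fold's nuisance term at random. Dependence survives only if a whole cycle escapes erasure. This comparison of noise with erasure is due to Samorodnitsky (2016) and Polyanskiy and Wu (2017).

#### Step 2: Stability of the pivot

**Proposition 4.2.** *Under Assumption 1:*

1. *If $Z^*\sim\mathcal N(\nu,K)$ is independent of $\omega$, then $\mathcal P_j(Z^*,Z^*+\omega)$ is uniform given the segment through $Z^*+\omega$.*
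2. *For each $y$ and $j$ there is a $2\times p$ matrix $\Lambda$ with $\|\Lambda\|_{\rm Fr}\le C$ such that $|\mathcal P_j(z+v,y)-\mathcal P_j(z,y)|\le C\|\Lambda v\|$ for all $z,v$. Here $C$ depends only on $C_0$.*

Part 1 is known (Panigrahi, Fry and Taylor, 2024; BDP). Part 2 holds uniformly in the dimension and the truncation interval.

#### Step 3: From the score to coverage

**Proposition 4.3.** *Let Assumptions 1 and 3 hold, and let $(Z,K)$ denote either the plain or the padded pair. Suppose that for every fixed $g\in(0,1]$,*

$$
\mathrm{TV}\big(Z+\sqrt gN,\ \mathcal N(\nu,K+gI)\big)\to0. \tag{4}
$$

*Then $\Delta_n\to0$.*

### 4.2 Sharp rates with many moderators

Define the exponent $\kappa$ as follows.

| Case | Procedure | Trials | $\kappa$ |
|---|---|---|:-:|
| (a) | plain | all | $1$ |
| (b) | plain | variance-orthogonal | $2$ |
| (c) | padded | all | $\ell$ |

**Theorem 4.4.** *Fix any training graph and any of the three cases.*

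1. *Under Assumptions 1–3, if $p\epsilon_n^{2\kappa}\to0$, then $\Delta_n\to0$ for every sequence of penalties $\lambda>0$.*
2. *Fix $\lambda,\tau>0$, and take $\Omega=\tau I$ and $K_0=(1+\gamma)I$. Let $\epsilon_n\to0$ and $p^2\log^3n/n\to0$. There are trials in the given case, with $K=I$ and all targets zero, and learners with $\|\hat m_k-\mu\|_\infty\le\epsilon_n$ surely, that satisfy Assumption 1 and have the following properties.*
   - *If $p\epsilon_n^{2\kappa}\not\to0$, then $\limsup\Delta_n^{\rm mod}>0$.*
   - *If $p\epsilon_n^{2\kappa}\to\infty$, the learners can be chosen so that some rule $J=J(\widehat E)$ has $\mathbb P[\widehat E\neq\emptyset,\ \mathcal C_J^c]\to1$.*

The dimension range in part 2 contains that of Assumption 3, so all three conditions are necessary and sufficient. Part 1 needs no sparsity and no stability of the learner. Since it holds along every sequence of trials and learners, it holds uniformly over classes that satisfy the assumptions uniformly.

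For ordinary cross-fitting, padding improves the requirement from $\epsilon_n=o(p^{-1/2})$ to $\epsilon_n=o(p^{-1/4})$. With padding and a long enough cycle, any polynomial learning rate suffices. Without padding, lengthening the cycles does not help.

### 4.3 Sharp rates for rare selection events

**Theorem 4.5.** *Consider the plain procedure with $p$ fixed. Let $r_n\to\infty$, $r_n=o(n^{1/6})$ and $\|\nu\|\le r_n$. Let Assumption 1 hold, with $\max_kd(\hat m_k)\le\epsilon_n\to0$ surely.*

1. *If $r_n^2\epsilon_n\to0$, then $\mathbb P[\mathcal C_j\mid\mathcal B]\to1-\alpha$, uniformly over $j$ and over events $\mathcal B\subseteq\{j\in\widehat E\}$ that are determined by $\mathcal S_j$ and have probability at least $e^{-r_n^2}$.*
2. *Otherwise there is an example with $p=2$, fixed $\lambda$, and $\mathbb P[\widehat E=\{1\}]\ge e^{-r_n^2}$ for large $n$, in which*
$$\liminf\mathbb P[\mathcal C_1\mid\widehat E=\{1\}]<1-\alpha.$$
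*If $r_n^2\epsilon_n\to\infty$, the limiting coverage can be made arbitrarily small.*

Thus the familiar rate $n^{-1/4}$ is insufficient once $r_n$ reaches $n^{1/8}$. Covering the whole range $r_n=o(n^{1/6})$ requires $\epsilon_n=O(n^{-1/3})$.

**Remark.** In all the examples, the outcome model is exactly correct in the subgroup whose effect is being tested. Using the realized covariance $\bar K$ in place of $K$ leaves that plain pivot unchanged, so it does not repair the coverage.

## 5 Discussion

Known treatment probabilities protect the mean of the score, but conditional inference is also sensitive to its variance. Delayed treatment effects can make that sensitivity first order, which explains the gap between cases (a) and (b).

These are worst-case results. The failing learners are constructed for the purpose. They show that accuracy assumptions alone cannot give better rates, not that common learners fail. They do not show that the false coverage rate fails, and they do not contradict the single-split analysis of BDP.

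Padding replaces $K$ by $K_0$, so its usefulness depends on a reasonably tight bound, for example from a pilot study. Estimated propensities, estimated matrices inside the pivot, other losses and finite-sample performance are not treated here.

# Supplementary Material

We use the following published results.

- **(R1)** (Zhai, 2018, Theorem 1.1.) The normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^d$ with norms at most $\beta$ is within $\mathcal W_2$ distance $5\sqrt d\,\beta(1+\log n)/\sqrt n$ of the Gaussian with the same covariance.
- **(R2)** (Zaitsev, 1987; Berthet and Mason, 2006, (1.1).) In the same setting, for each $\delta>0$ there is a coupling under which the distance exceeds $\delta$ with probability at most $Cd^2\exp\{-c\delta\sqrt n/(d^2\beta)\}$.
- **(R3)** (Bakry et al., 2014, Theorem 5.2.1, for the Ornstein–Uhlenbeck semigroup.) For any random vector $B$ and $\eta\in[0,1]$, $\mathrm{KL}(\sqrt\eta B+\sqrt{1-\eta}N\,\|\,N)\le\eta\,\mathrm{KL}(B\,\|\,N)$.
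- **(R4)** (Brascamp and Lieb, 1976.) A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq cI$, has covariance at most $I/c$.
- **(R5)** (Matrix Bernstein inequality; Tropp, 2012.) Under Assumptions 1 and 3, $\|\widehat H-H\|=O_P(\sqrt{p\log n/n})$.

## A Proofs of results in Section 4.1

### Proof of Proposition 4.1

The bound on $K_0-\bar K$ follows from (2).

**A representation of the padding.** Put

$$
\zeta_k=\sqrt{F/n}\sum_{i\in I_k}\{\psi_i(\mu)-\nu/\sqrt n\},\qquad R_k=\sqrt{F/n}\sum_{i\in I_k}\{\psi_i(\hat m_k)-\psi_i(\mu)\},
$$

so that $Z-\nu=F^{-1/2}\sum_k(\zeta_k+R_k)$. Means and covariances indexed by $k$ are conditional on the other folds. Both vectors are centered, $\|\operatorname{Cov}R_k\|\le\epsilon^2$, and $C_k=\operatorname{Cov}(R_k,\zeta_k)$ satisfies $\|C_k\|^2\le C_0\epsilon^2$. Define

$$
\Gamma=K_0-K-\tfrac\gamma2I\succeq\tfrac\gamma2I,\qquad \delta^2=2\epsilon^2(1+2C_0/\gamma),\qquad \eta=2\delta^2/\gamma .
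$$

For small $c$ we have $\eta\le C(\epsilon/\gamma)^2\le1$, and hence $\delta\le1$. Also

$$
D_k:=\operatorname{Cov}R_k+C_k\Gamma^{-1}C_k^\top\preceq\delta^2I/2 .
$$

Attach independent variables $\xi_k\sim\mathcal N(0,\Gamma)$, $N_k$ and $N_k'$ to fold $k$, unseen by the learners. Set

$$
\begin{aligned}
U_k&=\zeta_k+\xi_k,\\
B_k&=\delta^{-1}\{R_k-C_k\Gamma^{-1}\xi_k+(\delta^2I-D_k)^{1/2}N_k\},\\
\tilde B_k&=\sqrt\eta B_k+\sqrt{1-\eta}N_k'.
\end{aligned}
$$

Then $U_k$ and $B_k$ are uncorrelated, with deterministic covariances $K_0-\gamma I/2$ and $I$. The vector $U_k$ depends only on fold $k$, while $B_k$ depends on fold $k$ and its parents.

Since $\sqrt{\gamma\eta/2}=\delta$, we can write

$$
U_k+\sqrt{\gamma/2}\,\tilde B_k=\zeta_k+R_k+\xi_k'.
$$

Given the data, the $\xi_k'$ are independent centered Gaussians, and the covariance of $\xi_k'$ depends only on $\hat m_k$. The left side has covariance $K_0$, so $\xi_k'$ has covariance $K_0-K(\hat m_k)$. Therefore

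$$
Z+\bar\xi-\nu\ \overset d=\ F^{-1/2}\sum_k\big(U_k+\sqrt{\gamma/2}\,\tilde B_k\big).
$$

For any collection of these variables, let $\mathsf D(\cdot)$ be its KL divergence from the product law that gives each $U_k$ the law $\mathcal N(0,K_0-\gamma I/2)$ and each $B_k$ or $\tilde B_k$ the law $\mathcal N(0,I)$. By data processing, it suffices to bound $\mathsf D(U,\tilde B)$.

**One fold.** Condition on the other folds and write $(U_k,B_k)=X+V$, where $X=(\zeta_k,R_k/\delta)$ and $V$ is an independent Gaussian. The inverse covariance of $V$ has quadratic form

$$
v_1^\top\Gamma^{-1}v_1+\big\|(I-D_k/\delta^2)^{-1/2}(v_2+\delta^{-1}C_k\Gamma^{-1}v_1)\big\|^2\le3v_1^\top\Gamma^{-1}v_1+4\|v_2\|^2\le6\|v\|^2/\gamma .
$$

Let $X^*$ be centered Gaussian with the covariance of $X$. Then $X^*+V$ has the reference law. The summands of $X$ have norm at most $C\sqrt p/\delta$. Joint convexity of KL and (R1) bound the conditional divergence of $(U_k,B_k)$ by

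$$
\frac3\gamma\,\mathcal W_2^2(X,X^*)\le\frac{Cp^2\log^2n}{n\gamma\delta^2}\le\frac{Cp^2\log^2n}{n\epsilon^2}=:\rho .
$$

**Sets without cycles.** Suppose $S\subseteq[F]$ contains no directed cycle. List the $U_k$ with $k\notin S$ first. Then list the pairs $(U_k,B_k)$ with $k\in S$, parents before children. Everything preceding the entry for fold $k$ is a function of the other folds. The chain rule and convexity give

$$
\mathsf D(U,B_S)\le F\rho. \tag{5}
$$

**Arbitrary sets.** Because $I-D_k/\delta^2\succeq I/2$, we can represent $B_k=B_k^0+N_k''/\sqrt2$, with $N''$ independent of $(U,B^0)$ and $\mathbb E\|B_k^0\|^2=p/2$. The Gaussian formula gives

$$
\mathbb E\,\mathrm{KL}\{\mathcal N(B_k^0,I/2)\,\|\,\mathcal N(0,I)\}=\tfrac p2\log2.
$$

By the chain rule and convexity, every $S$ therefore satisfies

$$
\mathsf D(U,B_S)\le\mathsf D(U)+Fp\le F\rho+Fp. \tag{6}
$$

**Erasure.** Let $X$ consist of $U$ and any of the variables $B_l$ or $\tilde B_l$, at most one for each $l\ne k$. Applying (R3) conditionally on $X$ gives

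$$
\mathsf D(X,\tilde B_k)\le(1-\eta)\,\mathsf D(X)+\eta\,\mathsf D(X,B_k).
$$

Iterating over $k$ yields $\mathsf D(U,\tilde B)\le\mathbb E_S\mathsf D(U,B_S)$, where $S$ contains each fold independently with probability $\eta$. A set containing a cycle has at least $\ell$ elements. By (5) and (6),

$$
\mathsf D(U,\tilde B)\le F\rho+Fp\binom F\ell\eta^\ell .\qquad\blacksquare
$$

### Proof of Proposition 4.2

For part 1, condition on the segment and on $Z^*-Ka\,a^\top Z^*/\sigma^2$. Before conditioning, the latter is independent of $a^\top Z^*$. The two remaining coordinates are $a^\top Z^*/\sigma$ and the position on the segment. Up to translation, their density is (3). The pivot is the probability integral transform of the first coordinate.

For part 2, put $w=\Omega^{-1/2}Ka/\sigma$ and $l=\Omega^{-1/2}L$, so that $\|w\|\le C_0$ and $\|l\|=1$. The negative logarithm of (3) has Hessian

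$$
\begin{pmatrix}1+\|w\|^2&-w^\top l\\-w^\top l&1\end{pmatrix}.
$$

Its determinant is at least $1$ and its trace is at most $2+C_0^2$. By (R4), the covariance of $(x,s)$ is at most $(2+C_0^2)I$, for every $z$.

Replacing $z$ by $z+v$ tilts (3) by $\exp\{(x,s)\Lambda v\}$, where $\Lambda$ has rows $-(a+\Omega^{-1}Ka)^\top/\sigma$ and $L^\top\Omega^{-1}$. These rows have bounded norms. The derivative of $\mathcal P_j(z+tv,y)$ in $t$ is the covariance of $\mathbf 1\{x\le0\}$ with $(x,s)\Lambda v$. Its absolute value is at most $C\|\Lambda v\|$. ∎

### Proof of Proposition 4.3

Put $r^2=p+\|\nu\|^2$ and $e_n=\|\widehat H-H\|$. By (4), $\|Z\|=O_P(r)$. By (R5) and Assumption 3, $e_n\sqrt p\,r=o_P(1)$. In particular, $\|Z^\circ-Z\|=o_P(1)$.

When $\widehat H\succ0$, the map $y\mapsto y+(\widehat H-H)u(y)$ is a piecewise affine bijection, by uniqueness of the lasso solution for both $H$ and $\widehat H$. It sends $\Upsilon^\circ$ to $Z+\omega$. Given everything except $\omega$, the density of $\Upsilon^\circ$ is therefore

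$$
\phi_\Omega\{y-Z+(\widehat H-H)u(y)\}\,\frac{\det\widehat H_{E,E}}{\det H_{E,E}},\qquad E=\operatorname{supp}u(y). \tag{7}
$$

Since $u(y)^\top Hu(y)\le u(y)^\top y$, we have $\|u(y)\|\le C_0\|y\|$. For small $e_n$, the absolute log ratio of (7) to $\phi_\Omega(y-Z)$ is thus at most

$$
C\big(e_n\|y\|\,\|y-Z\|+e_n^2\|y\|^2+pe_n\big).
$$

At $y=Z+\omega$ this is $o_P(1)$. A likelihood ratio that tends to one in probability forces convergence in total variation. Hence $(Z,\Upsilon^\circ)$ and $(Z,Z+\omega)$ are at TV distance $o(1)$.

Fix $0<g\le1/(2C_0)$, so that $\Omega\succeq2gI$. The pair $(\sqrt{2g}N',\omega)$ then has the law of $(\sqrt gN,\sqrt gN)$ plus an independent Gaussian. By (4),

$$
\mathrm{TV}\big\{(Z+\sqrt{2g}N',\Upsilon^\circ),\ (Z^*+\sqrt{2g}N',Z^*+\omega)\big\}\to0 .
$$

By Proposition 4.2(2), adding $\sqrt{2g}N'$ to the first argument changes the pivot by at most $C\sqrt g$ in mean, whatever $p$ is. Replacing $Z^\circ$ by $Z$ changes it by $o_P(1)$. Proposition 4.2(1) now gives, for every Lipschitz $\varphi:[0,1]\to[0,1]$,

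$$
\Big|\mathbb E\Big[\mathbf 1_{\mathcal B}\Big\{\varphi\big(\mathcal P_J(Z^\circ,\Upsilon^\circ)\big)-\int_0^1\varphi\Big\}\Big]\Big|\le C\operatorname{Lip}(\varphi)\sqrt g+o(1).
$$

This is uniform over $J$ and over events $\mathcal B\subseteq\{\widehat E\neq\emptyset\}$ determined by $\mathcal S_J$. Let $n\to\infty$ and then $g\to0$. Finally, approximate the indicator of $[\alpha/2,1-\alpha/2]$ from above and below by Lipschitz functions. ∎

## B Proof of Theorem 4.4

### B.1 Sufficiency

Enlarge $\epsilon_n$ to $\epsilon=\max(\epsilon_n,c_n^{1/4}p^{-1/2})$. We still have $p\epsilon^{2\kappa}\to0$, and now $p^2\log^2n/(n\epsilon^2)\le c_n^{1/2}$. Replace $\hat m_k$ by $\mu$ whenever $d(\hat m_k)>\epsilon$. This respects the training graph and changes the procedure with probability $o(1)$.

Since $\kappa\le\ell$, Proposition 4.1 and Pinsker's inequality give $\mathrm{TV}\{Z+\bar\xi,\mathcal N(\nu,K_0)\}\to0$ for each fixed $\gamma$.

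It remains to replace $\bar\xi$ by the noise in (4). We use a consequence of the Gaussian KL formula:

> (G) Two Gaussian laws with covariances bounded below have TV distance tending to zero if their means differ by $o(1)$ in Euclidean norm and their covariances differ by $o(1)$ in Frobenius norm.

In cases (a) and (b), take $\gamma=g$ and $K_0=K+gI$. By (2), $\|\bar K-K\|_{\rm Fr}\le C\sqrt p\,\epsilon^\kappa\to0$. Applying (G) given the data replaces $\bar\xi$ by $\sqrt gN$.

In case (c), a conditional second-moment bound within each fold gives

$$
\mathbb E\|\widehat K-\bar K\|_{\rm Fr}\le Cp/\sqrt n+\|\nu\|^2/n\to0 .
$$

So (G) replaces $\bar\xi$ by $\xi$, and adding $\sqrt gN$ cannot increase the distance.

In every case (4) holds, and Proposition 4.3 applies. ∎

### B.2 Necessity

Write $\epsilon=\epsilon_n$, and label a shortest cycle $1\to2\to\dots\to\ell\to1$.

**The trials.** A participant belongs to a uniformly random subgroup $G\in[p]$, and $f_t=2\sqrt p\,\mathbf e_G$. All treatment and reference probabilities are $1/2$.

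For cases (a) and (c), take $T=2$, $s_t=2A_t-1$, $Y_1=0$ and $Y_2=-s_1s_2$. Thus the second prompt helps only if the first was withheld. We have $\mu=0$, $\nu=0$, $K=I$ and $H=2I$. The model $m_1=g(G)$, $m_2=h(G)$ gives

$$
\psi(m)=-\sqrt p\,\mathbf e_G\{s_1(1+g(G))+s_2h(G)\}. \tag{8}
$$

For case (b), take $T=1$ and call the treatment sign $s_2$. Let $Y$ be an independent fair sign, and define $s_1=-Ys_2$. The model $m=h(G)$ gives (8) with $g=0$. Now $H=I$, and the trial is variance-orthogonal.

Define

$$
\zeta_k=-\sqrt{Fp/n}\sum_{i\in I_k}\mathbf e_{G_i}s_{i1},\qquad \chi_k=-\sqrt{Fp/n}\sum_{i\in I_k}\mathbf e_{G_i}s_{i2}.
$$

If fold $k$ uses the values $g_{kj},h_{kj}$ in subgroup $j$, then $\bar K$ is diagonal and

$$
Z_j=F^{-1/2}\sum_k\{(1+g_{kj})\zeta_{kj}+h_{kj}\chi_{kj}\},\qquad \bar K_{jj}=F^{-1}\sum_k\{(1+g_{kj})^2+h_{kj}^2\}. \tag{9}
$$

In case (c), read $Z_j+\xi_j$ for $Z_j$ in statements about selection and coverage. The matrix $\widehat H$ is diagonal, so $j\in\widehat E$ exactly when $|Z_j+\omega_j|>\lambda$. The pivot reduces to $\Pi_\pm(Z_jH_{jj}/\widehat H_{jj})$, with sign $\widehat S_j$. Here $\Pi_\pm$ is the distribution function of the ideal Gaussian coordinate $Z_j^*$ given $\pm(Z_j^*+\omega_j)>\lambda$. These functions are continuous, strictly increasing and free of $n$. Coverage therefore requires their argument to lie in a fixed bounded set.

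**The learners.** Fix $p_0$, and let $b\in[0,1]$ be one of the following functions of fold 1:

$$
\text{(I)}\quad p_0=1,\ \ b=\mathbf 1\{\zeta_{11}>x\};\qquad\qquad \text{(II)}\quad b=p_0^{-1}\arg\max_{j\le p_0}\zeta_{1j}.
$$

Ties are broken arbitrarily. Set all $g_{kj},h_{kj}$ to zero, except for the following values at $j>p_0$:

- Case (a): $g_{2j}=\epsilon b$.
- Case (b): $h_{2j}=\epsilon b$.
- Case (c): $h_{2j}=\epsilon b\,w(\zeta_{1j})\sin\chi_{1j}$, and $h_{kj}=\epsilon\sin\chi_{k-1,j}$ for the other $k\in[\ell]$, with indices modulo $\ell$.

The Lipschitz function $w$, with $|w|\le1$, is chosen below. These learners respect the graph and have uniform error at most $\epsilon$.

**Reduction to Gaussian arrays.** By (R1), the array $(\zeta,\chi)$ can be coupled to an i.i.d. standard normal array within Euclidean distance $O_P(p\log n/\sqrt n)$. The two values of $b$ agree with probability tending to one.

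The largest Gaussian entry is $O_P(\sqrt{\log n})$, and the learners are bounded and Lipschitz for fixed $b$. Hence the two versions of the vector $Z$ in (9) differ by $O_P(p\log^{3/2}n/\sqrt n)=o_P(1)$. The two versions of $\bar K$, and also $\widehat K$, differ by $o_P(1)$ in Frobenius norm.

By (G), we can couple the added noises so that the lasso inputs coincide with probability tending to one, while the pivot arguments for $j\le p_0$ differ by $o_P(1)$. We may therefore compute with the Gaussian array, at a cost of $o(1)$ in each probability below.

In that model the first $p_0$ coordinates have exactly the ideal law. Given all variables in those coordinates, the indicators $\mathbf 1\{j\in\widehat E\}$ for $j>p_0$ are i.i.d. Bernoulli, with some mean $\theta(b)$.

**The selection probability.** We claim that, for some $c>0$ and each possible value of $b$,

$$
\theta(b)-\theta(0)=\{c+o(1)\}\times\begin{cases}b\epsilon&\text{in case (a)},\\ b^2\epsilon^2&\text{in case (b)},\\ b\epsilon^\ell&\text{in case (c)}.\end{cases} \tag{10}
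$$

Let $\Psi(y,v)=\mathbb P[|y+\sqrt vN|>\lambda]$. In cases (a) and (b), $\theta(b)=\Psi(0,v)$, where $v$ equals $1+\tau+(2\epsilon b+\epsilon^2b^2)/F$ and $1+\tau+\epsilon^2b^2/F$, respectively. This gives (10).

In case (c), drop the index $j$. Put $y=F^{-1/2}\sum_k\zeta_k$ and $v_0=\gamma+\tau$. Let $\tilde h_2=w(\zeta_1)\sin\chi_1$, and $\tilde h_k=\sin\chi_{k-1}$ otherwise. Define

$$
\Theta(t_1,\dots,t_\ell)=\mathbb E\,\Psi\Big(y+\sum_{k\le\ell}t_k\tilde h_k\chi_k,\ \ v_0-\sum_{k\le\ell}t_k^2\tilde h_k^2\Big).
$$

This function is smooth near zero. Its value is $\theta(b)$ when $t_2=b\epsilon/\sqrt F$ and the other $t_k$ equal $\epsilon/\sqrt F$.

Suppose some $t_k=0$. Then $\chi_{k-1}$ occurs only in the term $t_{k-1}\tilde h_{k-1}\chi_{k-1}$. Since $\mathbb E\Psi(y+sN,v-s^2)=\Psi(y,v)$, integrating it out has the same effect as setting $t_{k-1}=0$. Continuing around the cycle shows that $\Theta(t)=\Theta(0)$.

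Consequently $\theta(b)-\theta(0)$ is the integral of $\partial_1\cdots\partial_\ell\Theta$ over the box $\prod_k[0,t_k]$. Using $\mathbb E[N\sin N]=e^{-1/2}$, we find

$$
\partial_1\cdots\partial_\ell\Theta(0)=e^{-\ell/2}\,\mathbb E[w(\zeta_1)w_0(\zeta_1)],\qquad w_0(z)=(\partial_y^\ell\Psi)\big(z/\sqrt F,\ v_0+1-1/F\big).
$$

The function $w_0$ is bounded and Lipschitz. It is not identically zero, because $\Psi(\cdot,v)$ is bounded and nonconstant, and so is not a polynomial. Taking $w=w_0/\|w_0\|_\infty$ makes the derivative positive and proves (10).

**Failure at the threshold.** Use (I), and pass to a subsequence on which $p\epsilon^{2\kappa}$ is bounded away from zero. Let $\mathcal D$ be the event

$$
|\widehat E\setminus\{1\}|>(p-1)\{\theta(0)+\theta(1)\}/2,
$$

and let $q_b=\mathbb P[\mathcal D\mid b]$. By (10) and the binomial central limit theorem, $\liminf(q_1-q_0)>0$.

The event $\mathcal B=\mathcal D\cap\{1\in\widehat E\}$ is determined by $\widehat E$. The pivot for coordinate 1 is exact given $1\in\widehat E$, so

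$$
\mathbb P[\mathcal B\cap\mathcal C_1^c]-\alpha\,\mathbb P[\mathcal B]=(q_1-q_0)\,\mathbb E\big[(\mathbf 1_{\mathcal C_1^c}-\alpha)\,\mathbf 1\{1\in\widehat E\}\,b\big]. \tag{11}
$$

As $x\to\infty$, $\mathbb P[1\in\widehat E,\ \mathcal C_1^c\mid b=1]\to1$. For a large fixed $x$, the expectation in (11) is therefore a positive constant. The left side is at most $\Delta_n^{\rm mod}+o(1)$, which proves the first claim.

**Complete failure above the threshold.** Use (II), and let $j^*=p_0b$. If $p\epsilon^{2\kappa}\to\infty$, then (10) and Chebyshev's inequality show that $j^*$ can be recovered from $|\widehat E\setminus[p_0]|$ with probability tending to one. Let $J$ be the recovered index if it lies in $\widehat E$, and the smallest element of $\widehat E$ otherwise.

As $p_0\to\infty$,

$$
Z_{j^*}=F^{-1/2}\max_{j\le p_0}\zeta_{1j}+O_P(1)\to\infty
$$

in probability. So $j^*$ is selected and its interval misses zero, with probability tending to one. A diagonal argument, with $p_0$ growing slowly in $n$, completes the proof. ∎

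## C Proof of Theorem 4.5

Write $r=r_n$ and $\epsilon=\epsilon_n$.

**Sufficiency.** Use (R2) to couple the score based on $\mu$ to $Z^*\sim\mathcal N(\nu,K)$, independently of $\omega$. Apply Bernstein's inequality to each $R_k$ given the other folds, and Hoeffding's inequality to $\widehat H$. Outside an event of probability $Ce^{-2r^2}$,

$$
\|Z-Z^*\|\le C(r\epsilon+r^2/\sqrt n),\qquad \|\widehat H-H\|\le Cr/\sqrt n,\qquad \|Z^*\|\le Cr .
$$

Under these bounds $\|Z^\circ-Z^*\|=o(1)$. Also, $\Upsilon^\circ$ and $Z^*+\omega$ have norm at most $C'r$, except with further probability $Ce^{-2r^2}$.

For $\|y\|\le C'r$, the density (7) equals

$$
\phi_\Omega(y-Z^*)\exp\{O(r^2\epsilon+r^3/\sqrt n)\}.
$$

Hence, uniformly over Borel sets $D$,

$$
\mathbb P[(Z^*,\Upsilon^\circ)\in D]=\{1+o(1)\}\,\mathbb P[(Z^*,Z^*+\omega)\in D]+O(e^{-2r^2}).
$$

By Proposition 4.2(2), the observed pivot is within $o(1)$ of $\mathcal P_j(Z^*,\Upsilon^\circ)$ outside the exceptional event. Apply the last display to $\mathcal B$, and to its intersections with slightly wider and narrower coverage events. The claim follows from Proposition 4.2(1), since $e^{-2r^2}=o(\mathbb P[\mathcal B])$.

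**Necessity.** Take the trial and learner of case (a), with $p=2$, $\Omega=\tau I$ and choice (I). Change the first outcome to

$$
Y_1=r\sqrt{2/n}\,s_1\mathbf 1\{G=2\}.
$$

Now $\nu=(0,r)^\top$. We still have $\mu=0$, and $K$ is diagonal with $K_{11}=1$. Thus the pivot for coordinate 1 is unchanged.

By (R2) and Hoeffding's inequality, the following hold outside an event of probability $Ce^{-2r^2}$. The array $\zeta$ is within $Cr^2/\sqrt n$ of a standard normal array $\zeta^*$ with $\|\zeta^*\|\le Cr$, we have $\|\widehat H-H\|\le Cr/\sqrt n$, and

$$
Z_2=r+F^{-1/2}\Big(\sum_k\zeta^*_{k2}+\epsilon b\,\zeta^*_{22}\Big)+O(r^2/\sqrt n).
$$

Dropping the last term changes the probability over $\omega_2$ of $\{|Z_2+\omega_2|\le\lambda\}$ by a factor $1+O(r^3/\sqrt n)$. For a fixed value of $b$, the Gaussian probability of omitting moderator 2 is

$$
q_b=\mathbb P[|r+\sqrt{v_b}N|\le\lambda],\qquad v_b=1+\tau+b(2\epsilon+\epsilon^2)/F .
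$$

The value of $b$, and the selection and coverage of coordinate 1, agree with their Gaussian versions except on a further event of probability $o(1)$. That event is determined by $(\zeta^*_{\cdot1},\omega_1)$, which is independent of $(\zeta^*_{\cdot2},\omega_2)$. It therefore contributes $o(q_0+q_1)$.

Since $\log q_b\sim-r^2/\{2(1+\tau)\}$, the first exceptional event is also negligible. It follows that (11) holds for $\mathcal B=\{\widehat E=\{1\}\}$ up to an error $o(q_0+q_1)$, and that $\mathbb P[\mathcal B]\asymp q_0+q_1\gg e^{-r^2}$.

Comparing the two normal densities on $[-\lambda,\lambda]$ gives

$$
\frac{q_1}{q_0}\ge\sqrt{\frac{v_0}{v_1}}\,\exp\Big\{\frac{(r-\lambda)^2}2\Big(\frac1{v_0}-\frac1{v_1}\Big)\Big\}\ge\{1-o(1)\}\,e^{cr^2\epsilon}.
$$

If $r^2\epsilon\not\to0$, dividing (11) by $\mathbb P[\mathcal B]$ shows undercoverage along a subsequence, for large fixed $x$.

If $r^2\epsilon\to\infty$, then $q_1/q_0\to\infty$. The coverage then converges to the Gaussian value of $\mathbb P[\mathcal C_1\mid1\in\widehat E,\ b=1]$, which tends to zero as $x\to\infty$. ∎
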